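# CONVERGENCE RATES, UP TO LOGARITHMIC FACTORS, FOR EMPIRICAL MEASURES IN WASSERSTEIN DISTANCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $(S,d)$ be a complete separable metric space, let $P$ be a Borel law on $S$, and let $P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $P$. Yukich [19] bounded the rate of convergence of

$$\sup_{f\in\mathscr F}\Big|\int f\,(dP_n-dP)\Big| \tag{1.1}$$

by means of metric entropy with bracketing. Using the empirical characteristic function, he showed that his entropy hypothesis can hardly be relaxed. He also observed that so general a bound cannot give exact rates.

This article asks what does determine the rate when $\mathscr F$ is the class of 1-Lipschitz functions and $P$ is arbitrary. In that case (1.1) is the distance $W_1(P_n,P)$, and we consider all the Wasserstein distances $W_p$ along with it. For $1\le p<\infty$ and $P$ with a finite $p$th moment, put

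$$R_{n,p}:=\big(E\,W_p(P_n,P)^p\big)^{1/p}.$$

Entropy bounds for $R_{n,p}$ begin with Dudley [7]; see [5], [9], [18] for their modern form. If balls of radius $t$ have mass of order $t^\alpha$, they give

$$c\,n^{-1/\max(\alpha,2)}\le R_{n,p}\le C\,n^{-1/\max(\alpha,2p)}, \tag{1.2}$$

with an extra factor $(\log n)^{1/p}$ on the right when $\alpha=2p$. Two gaps remain. For $p>1$ and $\alpha<2p$ the power of $n$ is undetermined, and for $p=1$ and $\alpha=2$ the power of $\log n$ is undetermined. These gaps have been closed in special geometries, such as the line [3], the cube and compact surfaces [1], [2], [4], [16]. For $p=1$, approximation by trees determines the rate on $n$-point spaces within a factor $\log n$; see [12]. We know of no result that closes either gap for general laws.

We give two deterministic variational formulas. The first determines $R_{n,p}$ within a factor $C_p\log n$, for every space, every $p<\infty$ and every law with a finite $p$th moment. Apart from a nearest neighbor term, the rate is the least cost of a coupling of $P$ with itself that satisfies a two-dimensional isoperimetric inequality. In particular the power of $n$ is always identified.

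The second formula concerns $p=1$. It determines $R_{n,1}$ within a factor $C(D+\log\log n)^{1/2}$ for every law with a finite first moment on a space of doubling dimension $D$, and hence on any Euclidean space. The relevant quantity is the least mean hitting time of a reversible Markov chain of unit diffusivity. As an application we exhibit a two-dimensional self-similar set in $\mathbf R^3$ with rate $n^{-1/2}(\log n)^{3/4+o(1)}$.

Neither formula is shown to hold up to a constant factor. The statements are in Section 2. Theorem 2.1 is proved in Section 3, Theorem 2.3 in Section 4, and the corollaries in Section 5.

**Basic preliminaries.** Balls $B(x,t)$ are closed, and $A^t:=\{x:d(x,A)<t\}$. We write $Qf$ for $\int f\,dQ$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or of a function on $(S,P)$. The constants $c,C$ are absolute and $C_p$ depends only on $p$. In (1.2), in the two corollaries and their discussion, and in Section 5, constants may also depend on $P$ and on the fixed exponents.

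The law $P$ is *$\alpha$-regular* if $S$ is bounded and, for some $a\geq1$,

$$a^{-1}t^\alpha\le P(B(x,t))\le at^\alpha,\qquad x\in S,\ 0<t\le1.$$

The space $S$ has *doubling dimension at most* $D$ if every ball can be covered by $2^D$ balls of half its radius. A space carrying a regular law has finite doubling dimension.

Besides the Kantorovich–Rubinstein theorem and standard moment and symmetrization inequalities, we use two known results.

**(A)** (Fakcharoenphol, Rao and Talwar [8], with Steiner points removed by [11].) Let $\rho$ be a pseudometric on a set $V$ of $m\ge2$ points. There is a random tree $T$ with vertex set $V$ such that $E\rho_T(x,y)\le C(\log m)\rho(x,y)$ for all $x,y$. Here $\rho_T$ is the path distance in $T$ when each edge has its $\rho$-length.

**(B)** (Dudley's inequality [17, Theorem 8.1.6].) Let $f$ be a centered process on a finite metric space of diameter at most $\Delta$, with covering numbers $N(t)$. Suppose that $\Pr(|f(x)-f(y)|>s\,d(x,y))\le2e^{-s^2/2}$ for all $x,y$ and $s>0$. Then for every $u>0$, with probability at least $1-2e^{-u^2}$,

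$$\max_{x,y}|f(x)-f(y)|\le C\Big(\int_0^\Delta(\log N(t))^{1/2}dt+u\Delta\Big).$$

## 2. The main results

Define the local spacing of the sample by

$$r_n(x):=\inf\{t\ge0:P(B(x,t))\ge1/n\}.$$

Let $Y,Y'$ be $S$-valued random variables, each with law $P$. Call the pair *$(n,\eta)$-expanding* if

$$\Pr(Y\in A,\ Y'\notin A)\ge\eta\,\big(P(A)/n\big)^{1/2} \tag{2.1}$$

for every Borel set $A$ with $1/n\le P(A)\le1/2$. Put

$$I_{n,p}:=\inf\big\{\|d(Y,Y')\|_p:(Y,Y')\text{ is }(n,1/7)\text{-expanding}\big\}.$$

Thus $I_{n,p}^p$ is the value of a linear program in the joint law of $(Y,Y')$.

**THEOREM 2.1.** *Let $1\le p<\infty$ and let $P$ have a finite $p$th moment. For all $n\ge2$,*

$$\tfrac16\big(\|r_n\|_p+I_{n,p}\big)\le R_{n,p}\le C_p(\log n)\big(\|r_n\|_p+I_{n,p}\big). \tag{2.2}$$

The right side of (2.1) is, in order of magnitude, the sampling error of the single set $A$. Any transport of the sample must carry that much mass across the boundary of $A$ on average. The theorem says that these averaged requirements, imposed one set at a time, are the only obstacle beyond the spacing of the sample, up to the factor $\log n$.

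For regular laws, the best exponent valid for all $p$ can be read off from an ordinary isoperimetric inequality.

**COROLLARY 2.2.** *Let $P$ be $\alpha$-regular and let $\gamma>0$. Consider the condition that, for some $c>0$,*

$$P(A^t\setminus A)\ge c\,t^{\gamma/2}P(A)^{1/2}\quad\text{whenever }0<t\le1,\ P(A)\le1/2. \tag{2.3}$$

*(i) If (2.3) holds, then $R_{n,p}=O(n^{-1/\gamma}\log n)$ for every $p<\infty$.*

*(ii) If $R_{n,p}=O(n^{-1/\gamma})$ for every $p<\infty$, then (2.3) holds with $\gamma$ replaced by any larger number.*

Since $W_p$ increases with $p$, part (i) and the Borel–Cantelli lemma also give $W_p(P_n,P)=O(n^{-1/\gamma+\varepsilon})$ a.s., for all $p$ and $\varepsilon>0$.

For example, (2.3) holds with $\gamma=2\alpha$ whenever $S$ is connected. Indeed, for nonempty $A$, either $A^t=S$ or some point lies at distance exactly $t/2$ from $A$. In the second case $A^t\setminus A$ contains a ball of radius $t/3$. On the Sierpiński gasket no smaller $\gamma$ is possible, as one sees by taking $A$ to be one of its three pieces. The supremum of the exponents valid for all $p$ on the gasket is therefore $\log2/\log9$, whereas the exponent in the upper bound of (1.2) tends to zero with $1/p$.

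We turn to $p=1$, where the question is the power of $\log n$. For a law $Q$ with finite support $V\subset S$, define

$$\Gamma(Q):=\sup_F\ \operatorname{tr}\big((\operatorname{Cov}_QF)^{1/2}\big), \tag{2.4}$$

where $F$ runs over the 1-Lipschitz maps from $V$ into Hilbert space.

Next consider an irreducible continuous-time Markov chain on $V$ which is reversible for $Q$. Let $k(x,y)$ be its jump rates and $-\mathcal L$ its generator, and let $\lambda_j$ be the nonzero eigenvalues of $\mathcal L$. Put

$$\sigma^2:=\frac12\sum_{x,y}Q(x)k(x,y)d(x,y)^2,\qquad\tau:=\sum_j\lambda_j^{-1}.$$

Here $\sigma^2$ measures diffusivity, and $\tau$ is Kemeny's constant, the mean time to hit a target drawn from $Q$. Lemma 4.1 shows that, if $V$ has at least two points,

$$\Gamma(Q)=\min\sigma\,\tau^{1/2}, \tag{2.5}$$

the minimum being over all such chains. Finally let

$$\Gamma_n(P):=\inf\big\{W_1(P,Q)+n^{-1/2}\Gamma(Q):Q\text{ finitely supported}\big\}.$$

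**THEOREM 2.3.** *Let $S$ have doubling dimension at most $D$, where $D\ge1$, and let $P$ have a finite first moment. For all $n\ge3$,*

$$\frac{c\,\Gamma_n(P)}{(D+\log\log n)^{1/2}}\le R_{n,1}\le2\,\Gamma_n(P). \tag{2.6}$$

*The lower bound also holds with $n^{-1/2}E\,\Gamma(P_n)$ in place of $\Gamma_n(P)$. Without the doubling hypothesis, both assertions hold with $(\log n)^{1/2}$ as the denominator.*

The upper bound comes from the smoothing inequality (4.1). For a symmetric random walk on a finite abelian group, that inequality bounds $W_1$ by a weighted $\ell^2$ norm of the error in the empirical characteristic function. This is the mechanism of [4], and it is closely related to the method of [2] and to Talagrand's use of ellipsoids [16]. The new assertion is the lower bound. In finite dimension this method is nearly optimal for every law, once the characters are replaced by the eigenfunctions of a suitable chain.

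**COROLLARY 2.4.** *(i) Every 2-regular law satisfies, for large $n$,*

$$R_{n,1}\ge c\Big(\frac{\log n}{n\log\log n}\Big)^{1/2}.$$

*(ii) Let $K\subset\mathbf R^2$ be the four-corner Cantor set with ratio $1/4$. Let $P$ be the product of Lebesgue measure on $[0,1]$ and the natural law on $K$. Then, for large $n$,*

$$\frac{c\,(\log n)^{3/4}}{(n\log\log n)^{1/2}}\le R_{n,1}\le\frac{C(\log n)^{3/4}}{n^{1/2}}.$$

The uniform law on the square has rate $(\log n/n)^{1/2}$ by [1]. Part (i) shows that no 2-regular law does substantially better. The law in (ii) is also 2-regular, with the same covering numbers as the square up to constants, yet its rate is different. The exponent $3/4$ is familiar from another problem, minimax matching in the square [13].

We do not know whether the factor $(\log\log n)^{1/2}$ can be removed from (2.6), or what the best power of $\log n$ is in (2.2).

## 3. Proof of Theorem 2.1

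We prove the upper bound in a form that allows any constant in (2.1).

**THEOREM 3.1.** *Let $P$ have a finite $p$th moment, let $n\ge2$ and $0<\eta\le1$, and let $(Y,Y')$ be $(n,\eta)$-expanding. Then*

$$R_{n,p}\le C_p\,\eta^{-1}(\log n)\big(\|r_n\|_p+\|d(Y,Y')\|_p\big).$$

*Proof of Theorem 2.1.* Only the lower bound remains to be shown. The open ball of radius $r_n(x)$ about $x$ has mass at most $1/n$. It therefore misses the sample with probability at least $(1-1/n)^n\ge1/4$. Since

$$W_p(P_n,P)^p\ge\int\min_id(x,X_i)^p\,dP(x),$$

we obtain $\|r_n\|_p\le4R_{n,p}$.

Let $P_n'$ come from an independent sample. Match the two samples optimally for the cost $d^p$, and let $(Y,Y')$ be a uniformly chosen matched pair. Both coordinates have law $P$, and $\|d(Y,Y')\|_p\le2R_{n,p}$. For a Borel set $A$, put $Z:=n(P_n(A)-P(A))$. By Jensen's inequality,

$$\Pr(Y\in A,Y'\notin A)\ge E\big(P_n(A)-P_n'(A)\big)_+\ge\frac{E|Z|}{2n}.$$

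If $1/n\le P(A)\le1/2$, then $s^2:=EZ^2\ge nP(A)/2\ge1/2$ and $EZ^4\le3s^4+s^2\le5s^4$. Hölder's inequality gives $E|Z|\ge s^3/(EZ^4)^{1/2}\ge s/\sqrt5$. As $2\sqrt{10}<7$, the pair is $(n,1/7)$-expanding. Hence $I_{n,p}\le2R_{n,p}$. Q.E.D.

The proof of Theorem 3.1 has three steps. We discretize $P$, route the sampling error through the network defined by $(Y,Y')$, and turn the resulting flow into a coupling.

**LEMMA 3.2.** *Let $\varepsilon>0$ and $r:=r_n+\varepsilon$. There is a Borel map $q:S\to S$ with $d(x,q(x))\le4r(x)$ for all $x$, each of whose values is taken with probability at least $1/n$.*

*Proof.* Given $z_1,\dots,z_{j-1}$, let

$$U_j:=\{x:d(x,z_i)>4r(x)\text{ for all }i<j\}.$$

If $U_j\neq\emptyset$, choose $z_j\in U_j$ with $r(z_j)\le2\inf_{U_j}r$. For $i<j$ we have $z_j\in U_i$, and so

$$d(z_i,z_j)>4r(z_j)\ge2\max(r(z_i),r(z_j)).$$

Consequently $z_j$ is the unique nearest center to every point of $B(z_j,r(z_j))$. These balls are disjoint and have mass at least $1/n$, so the procedure stops after at most $n$ steps. Let $q(x)$ be the first center nearest to $x$. Q.E.D.

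A *flow* on a finite set $V$ is an antisymmetric function $J$ on $V\times V$. Its divergence is $\operatorname{div}J(x):=\sum_yJ(x,y)$. For symmetric weights $w\ge0$, write $w(\partial A):=\sum_{x\in A,\,y\notin A}w(x,y)$. The next lemma is a version of Räcke's oblivious routing theorem [15], and the use of (A) follows his idea.

**LEMMA 3.3.** *Let $V$ have $m\ge2$ points. Let $\xi(x)\in L^p$, $x\in V$, have sum zero, and put $\xi(A):=\sum_{x\in A}\xi(x)$. Suppose that $\|\xi(A)\|_p\le w(\partial A)$ for all $A\subset V$. Then there is a random flow $J$ with*

$$\operatorname{div}J=\xi,\qquad\|J(x,y)\|_p\le C(\log m)\,w(x,y)\quad\text{for all }x,y.$$

*Proof.* Let $H\subset L^p$ be the span of the $\xi(x)$, and fix $M>0$. The divergences of the $H$-valued flows with $\|J(x,y)\|_p\le Mw(x,y)$ form a compact convex subset of $H^V$. If $\xi$ is not in this set, separation gives functionals $\varphi_x\in H^*$ such that

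$$\sum_x\varphi_x(\xi(x))>M\sum_{\{x,y\}}w(x,y)\rho(x,y),\qquad\rho(x,y):=\|\varphi_x-\varphi_y\|. \tag{3.1}$$

Let $T$ be any tree on $V$. For an edge $e=\{x_e,y_e\}$, let $A_e$ be the component of $T\setminus e$ containing $x_e$. Summation by parts gives

$$\sum_x\varphi_x(\xi(x))=\sum_{e\in T}(\varphi_{x_e}-\varphi_{y_e})(\xi(A_e))\le\sum_{e\in T}\rho(x_e,y_e)\,w(\partial A_e)=\sum_{\{x,y\}}w(x,y)\rho_T(x,y).$$

Averaging over the random tree in (A) contradicts (3.1) when $M=C\log m$. Q.E.D.

The third lemma is a discrete analogue of the comparison between Wasserstein distances and negative Sobolev norms; compare [14].

**LEMMA 3.4.** *Let $Q,Q'$ be laws on a finite set $V\subset S$, with $Q(x)>0$ for all $x\in V$. If $\operatorname{div}J=Q-Q'$, then $W_p(Q,Q')^p\le C_p(a^p+b^p)$, where*

$$a^p:=\sum_{x,y}|J(x,y)|\,d(x,y)^p,\qquad b^p:=\sum_xQ(x)^{1-p}\Big(\sum_y|J(x,y)|\,d(x,y)\Big)^p.$$

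*Proof.* Put $Q_t:=(1-t)Q+tQ'$. Let $Z_t$, $0\le t<1$, be the Markov process with initial law $Q$ which jumps from $x$ to $y$ at rate $J(x,y)_+/Q_t(x)$. The curve $Q_t$ solves its forward equation, so $Z_t$ has law $Q_t$.

Let $\Lambda_t$ be the total length of the jumps up to time $t$, and let $m(t):=E\Lambda_t^p$. This is finite, because the rates are bounded on $[0,t]$, and it is nondecreasing. Put

$$v_s(x):=Q_s(x)^{-1}\sum_yJ(x,y)_+\,d(x,y).$$

Since $Q_s\ge(1-s)Q$, we have $\|v_s(Z_s)\|_p\le(1-s)^{1/p-1}b$. The integral of this bound over $[0,1]$ is $pb$.

Use the inequality $(\lambda+\delta)^p-\lambda^p\le C_p(\lambda^{p-1}\delta+\delta^p)$ at each jump, and then Hölder's inequality. This gives

$$m(t)\le C_p\int_0^t\Big(E\big[\Lambda_s^{p-1}v_s(Z_s)\big]+a^p\Big)ds\le C_p\big(m(t)^{1-1/p}\,pb+a^p\big).$$

Hence $W_p(Q,Q_t)^p\le m(t)\le C_p(a^p+b^p)$. Let $t\uparrow1$. Q.E.D.

*Proof of Theorem 3.1.* Take $r$ and $q$ from Lemma 3.2. Let $V$ be the range of $q$, and let $Q,Q_n$ be the images of $P,P_n$. Then $|V|\le n$ and

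$$R_{n,p}\le8\|r\|_p+\|W_p(Q_n,Q)\|_p. \tag{3.2}$$

We may assume that $|V|\ge2$. For $x\ne y$ put

$$w(x,y):=\Pr\big(\{q(Y),q(Y')\}=\{x,y\}\big),$$

and put $w(x,x):=0$. With $\theta:=\|d(Y,Y')\|_p+8\|r\|_p$, we have

$$\sum_yw(x,y)\le2Q(x),\qquad\sum_{x,y}w(x,y)d(x,y)^p\le2\theta^p. \tag{3.3}$$

Let $\xi:=Q-Q_n$, and let $A\subset V$ be nonempty with $Q(A)\le1/2$. Since $nQ(A)\ge1$, Rosenthal's inequality and (2.1) give

$$\|\xi(A)\|_p\le C_p(Q(A)/n)^{1/2}\le C_p\eta^{-1}w(\partial A).$$

The two outer terms are unchanged when $A$ is replaced by its complement, so the inequality between them holds for all $A$. By Lemma 3.3 there is a random flow with $\operatorname{div}J=\xi$ and $\|J(x,y)\|_p\le Mw(x,y)$, where $M:=C_p\eta^{-1}\log n\ge1$.

Apply Lemma 3.4 to each realization of $J$. By (3.3), $Ea^p\le2M\theta^p$. By the inequalities of Minkowski and Hölder,

$$E\Big(\sum_y|J(x,y)|d(x,y)\Big)^p\le M^p\Big(\sum_yw(x,y)d(x,y)\Big)^p\le M^p(2Q(x))^{p-1}\sum_yw(x,y)d(x,y)^p,$$

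so that $Eb^p\le(2M\theta)^p$. Thus $\|W_p(Q_n,Q)\|_p\le C_pM\theta$. Substitute this in (3.2) and let $\varepsilon\downarrow0$. Q.E.D.

## 4. Proof of Theorem 2.3

We first establish (2.5). It is a weighted form of the convex duality for total effective resistance studied by Ghosh, Boyd and Saberi [10].

**LEMMA 4.1.** *If $|V|\ge2$, then (2.5) holds and the supremum in (2.4) is attained.*

*Proof.* For a pair $e=\{x,y\}$ write $c_e:=Q(x)k(x,y)$, $d_e:=d(x,y)$ and $|\nabla_eF|:=|F(x)-F(y)|$. Then $\sigma^2=\sum_ec_ed_e^2$. Regard $\mathcal L$ as an operator on the mean-zero functions in $L^2(Q)$, so that

$$\langle f,\mathcal Lf\rangle=\sum_ec_e|\nabla_ef|^2,\qquad\tau=\operatorname{tr}\mathcal L^{-1}.$$

Let $F$ be 1-Lipschitz, with centered coordinates $f_i$. The operator $A:=\sum_if_i\otimes f_i$ has the same nonzero eigenvalues as $\operatorname{Cov}_QF$. By the Cauchy–Schwarz inequality,

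$$\operatorname{tr}A^{1/2}\le(\operatorname{tr}A\mathcal L)^{1/2}(\operatorname{tr}\mathcal L^{-1})^{1/2}\le\sigma\tau^{1/2}.$$

Conversely, minimize $\tau$ over the simplex $\{c\ge0:\sum_ec_ed_e^2=1\}$, giving it the value $+\infty$ at reducible chains. A minimizer exists by lower semicontinuity. Let $\varphi_j$ be its orthonormal eigenfunctions, and put $F:=(\varphi_j/\lambda_j)_j$. Then

$$\frac{\partial\tau}{\partial c_e}=-|\nabla_eF|^2,\qquad\sum_ec_e|\nabla_eF|^2=\tau.$$

The derivative of $\tau$ toward the vertex of the simplex indexed by $e$ is therefore $\tau-|\nabla_eF|^2/d_e^2$, and it must be nonnegative. So $\tau^{-1/2}F$ is 1-Lipschitz. It gives the value $\tau^{-1/2}\sum_j\lambda_j^{-1}=\tau^{1/2}$ in (2.4). Q.E.D.

Now fix points $x_1,\dots,x_n\in S$, not necessarily distinct, and let $Q:=n^{-1}\sum_i\delta_{x_i}$. Let $\varepsilon_1,\dots,\varepsilon_n$ be a Rademacher sequence, and put

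$$G:=n^{1/2}\,\Gamma(Q),\qquad\beta:=E\sup_f\sum_i\varepsilon_i\big(f(x_i)-Qf\big),$$

the supremum being over real 1-Lipschitz functions. Note that $G$ is the largest nuclear norm of a matrix with rows $F(x_i)-QF$, where $F$ is 1-Lipschitz and Hilbert-valued.

**LEMMA 4.2.** *Let $n\ge3$. If $S$ has doubling dimension at most $D$, where $D\ge1$, then $G\le C(D+\log\log n)^{1/2}\beta$. In any metric space, $G\le C(\log n)^{1/2}\beta$.*

The proof projects an extremal map in the direction of the signs, makes the result Lipschitz, and absorbs the error into $G$. The absorption step is modeled on the truncation proof of Grothendieck's inequality [6].

*Proof.* Let $\Delta$ be the diameter of the support $V$; we may assume that $\Delta>0$. Testing with $\pm d(x,\cdot)$, where $x$ is an endpoint of a diameter, gives $\beta\ge\Delta/2$.

Choose a maximal subset of $V$ whose points are more than $\Delta/n$ apart, and move each $x_i$ to a nearest point of this subset. A nuclear norm is at most the sum of the norms of the rows, and centering does not increase it. So $G$ decreases by at most $\Delta$. Also $\beta$ increases by at most $2\Delta$. It therefore suffices to treat the case in which all nonzero distances in $V$ lie in $(\Delta/n,\Delta]$.

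Let $\Phi$ be the matrix with rows $F(x_i)-QF$ for an extremal $F$, and let $N:=(\Phi\Phi^{\mathsf T})^{1/2}$. The rows $N_i\in\mathbf R^n$ have the same mutual distances as the $F(x_i)$. They sum to zero, and $\operatorname{tr}N=G$. Hence

$$f(x_i):=\sum_jN_{ij}\varepsilon_j$$

defines a random function on $V$ with

$$E\sum_i\varepsilon_i\big(f(x_i)-Qf\big)=G.$$

By Hoeffding's inequality, $f$ satisfies the hypothesis of (B).

Given $M>0$, call $x\in V$ *good* if $|f(x)-f(y)|\le Md(x,y)$ for every $y\in V$, and *bad* otherwise. Let $\delta:=\max_x\Pr(x\text{ is bad})$. We claim that $M$ can be chosen, of the order asserted in the lemma, so that

$$(2+M)(2\delta)^{1/4}\le1/2.$$

In the doubling case, the entropy integral of $V\cap B(x,t)$ is at most $CtD^{1/2}$. Apply (B) to the balls about $x$ with radii $2^j\Delta/n$, $1\le j\le\lceil\log_2n\rceil$. For $u\ge D^{1/2}$ and $M=Cu$, this gives $\delta\le C(\log n)e^{-u^2}$. The claim follows on taking $u$ to be a large absolute multiple of $(D+\log\log n)^{1/2}$. In a general space $\delta\le2ne^{-M^2/2}$, and a large multiple of $(\log n)^{1/2}$ will do.

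Define

$$h(x):=\min_{y\text{ good}}\big(f(y)+Md(x,y)\big),$$

with $h:=0$ if there are no good points. For every choice of signs, $h$ is $M$-Lipschitz and agrees with $f$ at the good points. Let $g:=f-h$. The difference $g(x)-g(y)$ vanishes unless $x$ or $y$ is bad. By the inequalities of Hölder and Khintchine,

$$\|g(x)-g(y)\|_2\le\big(\|f(x)-f(y)\|_4+Md(x,y)\big)(2\delta)^{1/4}\le\tfrac12d(x,y).$$

Thus $x\mapsto g(x)$ is a $\frac12$-Lipschitz map into the Hilbert space of square-integrable functions of the signs. Its centered matrix has nuclear norm at most $G/2$. The $\varepsilon_i$ are orthonormal in that space, so

$$E\sum_i\varepsilon_i\big(g(x_i)-Qg\big)\le G/2.$$

Writing $f=h+g$, we conclude that $G\le M\beta+G/2$. Q.E.D.

*Proof of Theorem 2.3.* Let $Q$ be finitely supported, with at least two atoms. Take a chain as in Section 2, with orthonormal eigenfunctions $\varphi_j$. Every 1-Lipschitz $f$ satisfies $\sum_j\lambda_j\langle f,\varphi_j\rangle^2\le\sigma^2$. Hence the empirical measure $Q_n$ of $Q$ satisfies

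$$W_1(Q_n,Q)\le\sigma\Big(\sum_j\lambda_j^{-1}\,|Q_n\varphi_j-Q\varphi_j|^2\Big)^{1/2}. \tag{4.1}$$

Each square has mean $1/n$. Lemma 4.1 now gives $EW_1(Q_n,Q)\le n^{-1/2}\Gamma(Q)$, which is also trivially true for a point mass. Sampling from an optimal coupling of $P$ and $Q$, we obtain

$$R_{n,1}\le2W_1(P,Q)+n^{-1/2}\Gamma(Q).$$

This proves the upper bound.

For the lower bound, apply Lemma 4.2 with $x_i=X_i$. We have

$$\sum_i\varepsilon_i\big(f(X_i)-P_nf\big)=\sum_i\varepsilon_i\big(f(X_i)-Pf\big)-(P_nf-Pf)\sum_i\varepsilon_i.$$

By desymmetrization, the expected supremum of the first sum on the right is at most $2nR_{n,1}$. The second term contributes at most $nR_{n,1}$. Thus $E\beta\le3nR_{n,1}$, and

$$n^{-1/2}E\,\Gamma(P_n)\le C(D+\log\log n)^{1/2}R_{n,1}.$$

Finally, the choice $Q=P_n$ shows that $\Gamma_n(P)\le R_{n,1}+n^{-1/2}E\,\Gamma(P_n)$. The argument without doubling is the same. Q.E.D.

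## 5. Proof of Corollaries 2.2 and 2.4

*Proof of Corollary 2.2.* Regularity shows that $r_n$ is uniformly of order $n^{-1/\alpha}$ for large $n$.

(i) Applying (2.3) to a small ball of radius $t$ shows that $\gamma\ge\alpha$. Put $t:=n^{-1/\gamma}$, so that $r_n\le Ct$. Define the law of $(Y,Y')$ by taking the measure with density

$$a^{-1}(4t)^{-\alpha}\,\mathbf 1\{d(y,y')\le4t\}$$

with respect to $P\times P$, and adding mass on the diagonal to make both marginals equal to $P$. By Theorem 3.1, it suffices to prove (2.1) with $\eta$ independent of $n$.

Let $1/n\le P(A)\le1/2$, and put $\phi:=\Pr(Y\in A,Y'\notin A)$ and

$$A':=\big\{x:P(A\cap B(x,t))\ge\tfrac12P(B(x,t))\big\}.$$

Each point of $A\setminus A'$ has mass at least $ct^\alpha$ of $A^c$ within distance $t$. Each point of $A'\setminus A$ has that much mass of $A$ within distance $t$. So $\phi\ge cP(A\triangle A')$. If $P(A\triangle A')\ge P(A)/2$ we are done, because $P(A)\ge(P(A)/n)^{1/2}$.

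Otherwise let $H$ be whichever of $A'$ and its complement has the smaller mass. Then $P(A)/2\le P(H)\le1/2$. Each $x\in H^t\setminus H$ is within distance $t$ of a point of $A'$ and of a point outside $A'$. Hence both $A$ and $A^c$ have mass at least $ct^\alpha$ in $B(x,2t)$. Integrating the product of these masses over $x$ gives

$$c\,t^{2\alpha}P(H^t\setminus H)\le\int_A\int_{A^c}P\big(B(y,2t)\cap B(y',2t)\big)\,dP(y')\,dP(y)\le Ct^{2\alpha}\phi.$$

Now (2.3) yields $\phi\ge c(P(A)/n)^{1/2}$.

(ii) The lower bound in (2.2) forces $\gamma\ge\alpha$. Fix $\gamma'>\gamma$, and choose $p$ with $p(1/\gamma-1/\gamma')>1$. By monotonicity in $t$, it suffices to consider small $t$. Put $n:=\lceil t^{-\gamma'}\rceil$. We show that

$$P(A^t\setminus A)\ge\tfrac1{14}(P(A)/n)^{1/2}\quad\text{whenever }P(A)\le1/2. \tag{5.1}$$

If $0<P(A)<1/n$, then $A^t$ contains a ball of radius $t/2$. For small $t$ this ball has mass at least $2/n$, and (5.1) follows.

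If $P(A)\ge1/n$, use the matched pair constructed in the proof of Theorem 2.1. By Markov's inequality,

$$\tfrac17(P(A)/n)^{1/2}\le\Pr(Y\in A,Y'\notin A)\le P(A^t\setminus A)+(2R_{n,p}/t)^p.$$

By the choice of $p$, the last term is at most $1/(14n)$ for small $t$. This proves (5.1), and hence (2.3) with exponent $\gamma'$. Q.E.D.

*Proof of Corollary 2.4.* For both lower bounds put $L:=\lfloor\frac18\log_2n\rfloor$. By Theorem 2.3, it is enough to bound $\Gamma(P_n)$ from below with probability at least $1/2$.

(i) For $1\le k\le L$, let $Z_k$ be a maximal set of points more than $2^{1-k}$ apart. Its cardinality is of order $4^k$. Let $F$ have the coordinates

$$f_{k,z}:=(2L)^{-1/2}\big(2^{-k}-d(\cdot,z)\big)_+,\qquad k\le L,\ z\in Z_k.$$

For fixed $k$ these functions have disjoint supports, so $F$ is 1-Lipschitz.

By Chebyshev's inequality, all the balls $B(z,2^{-k-1})$ have $P_n$-mass at least $c4^{-k}$, except on an event of probability $O(16^L/n)=o(1)$. Outside this event, for each $k$, the operator $\sum f_{k',z}\otimes f_{k',z}$ on $L^2(P_n)$ dominates its part with $k'=k$. It therefore has at least $c4^k$ eigenvalues exceeding $c16^{-k}/L$. Compression to the mean-zero functions loses at most one of them.

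It follows that the $j$th largest eigenvalue of $\operatorname{Cov}_{P_n}F$ is at least $c/(Lj^2)$ for $j\le c4^L$. Summing the square roots gives $\Gamma(P_n)\ge cL^{1/2}$.

(ii) Up to a bi-Lipschitz map, $K$ is $\{-1,1\}^{\mathbf N}$ with the product law and the metric $2^{-k}$, where $k$ is the first index at which two sequences differ. We use this model and the sum metric on $[0,1]\times K$. A Walsh function is a finite product of coordinates. Say that it has *level* $k$ if $k$ is the largest index occurring in it. There are $2^{k-1}$ Walsh functions of level $k$.

For the lower bound, let $L/2\le k\le L$ and put

$$m_k:=\lfloor2^kL^{-1/2}\rfloor,\qquad a_k:=2^{-k}(2^km_k)^{-1/2}.$$

Let the $k$th block of $F$ have the coordinates

$$a_k\sqrt2\cos(\pi jt)\,\chi(\omega),\qquad1\le j\le m_k,\quad\chi\text{ of level }k.$$

This block has norm at most $2^{-k}$, and it depends on $\omega$ only through the first $k$ coordinates. Its derivative in $t$ has norm at most $\pi L^{-1/2}$. Hence $F$ is $C$-Lipschitz.

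The functions $\sqrt2\cos(\pi jt)\chi(\omega)$ are centered, orthonormal and uniformly bounded, and there are $O(n^{1/4})$ of them. Their empirical covariance matrix therefore differs from the identity by a matrix whose squared Hilbert–Schmidt norm has mean $O(n^{-1/2})$. With probability tending to one, $\operatorname{Cov}_{P_n}F\ge\frac12\operatorname{Cov}_PF$, and then

$$\Gamma(P_n)\ge c\sum_k2^{k}m_ka_k=c\sum_k(2^{-k}m_k)^{1/2}\ge cL^{3/4}.$$

For the upper bound, take instead $L:=\lceil\frac12\log_2n\rceil$. Let $Q$ be uniform on the points $(i2^{-L},\omega)$ with $0\le i<2^L$ and $\omega_k=1$ for $k>L$. Then $W_1(P,Q)\le Cn^{-1/2}$.

Consider the chain in which $i$ moves to each of its neighbors at rate $4^L$, while for each $k\le L$ the coordinate $\omega_k$ changes sign at rate $4^k/L$. It has $\sigma^2\le3/2$. The motion of $i$ has the eigenvalues

$$4^{L+1}\sin^2(\pi j2^{-L-1})\ge j^2,\qquad0\le j<2^L,$$

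and each Walsh function of level $k$ has eigenvalue at least $4^k/L$. Consequently

$$\tau\le\sum_{j\ge1}\frac1{j^2}+\sum_{k=1}^L2^k\sum_{j\ge0}\frac1{j^2+4^k/L}\le C+\sum_{k=1}^L\Big(L2^{-k}+\frac\pi2L^{1/2}\Big)\le CL^{3/2}.$$

By (2.5), $\Gamma(Q)\le CL^{3/4}$, and the upper bound in (2.6) completes the proof. Q.E.D.
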